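# A Dichotomy for Opacity Verification of Two-State Subsystems with Shared Unobservable Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observer of a modular system is the composition of its local observers when no unobservable event is shared. This paper determines which shared unobservable events can be admitted without a doubly exponential observer. The setting is a system of $n$ two-state subsystems in which such events are deterministic. We classify every finite set of event types that includes the hand-over of a token between two subsystems. If each admitted event changes no state, or involves exactly two subsystems and always changes both, the observer has $2^{O(n^3)}$ states. In this case $2^{\Omega(n^2\log n)}$ states can be necessary, and current-state opacity is PSPACE-complete. Together with hand-overs, a single event of any other type can force $2^{2^{\Omega(n)}}$ states, and opacity becomes EXPSPACE-complete. Current-state anonymity is also classified. Finally, a corridor of $n$ one-person rooms with lockable doors is shown to have exactly $\lfloor e\,n!\rfloor$ state estimates with all doors closed.

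## 1 Introduction

An intruder who knows the model of a system, and sees some of its events, can compute the set of states that the system may be in. Opacity and anonymity require that this estimate never reveals too much. A system with $n$ subsystems has exponentially many states, so it may have doubly exponentially many estimates. We ask which interactions between subsystems cause the second exponential.

**Modular opacity verification.** Noori-Hosseini, Lennartson and Hadjicostis (2018) verify and enforce both properties by composing and abstracting local observers. Their starting point is the identity
$$\mathcal O(G_1\parallel\cdots\parallel G_n)=\mathcal O(G_1)\parallel\cdots\parallel\mathcal O(G_n),\tag{1}$$
which holds when all unobservable events are local. Mohajerani and Lafortune (2019) work under the same assumption.

**Shared unobservable events.** Noori-Hosseini et al. also give an incremental procedure for shared unobservable events, restricted to subsystems without *future nondeterministic choices*. Their supervisor synthesis requires local unobservable events. The closest complexity results are by Masopust and Yin (2019): modular opacity is PSPACE-complete when all unobservable events are local, and EXPSPACE-complete in general. Opacity of safe Petri nets also requires exponential space (Bérard et al. 2018). We show that the boundary between the two complexities lies well beyond local events.

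**Structure of state estimates.** Cabasino et al. (2017) describe estimates in labeled Petri nets as unions of convex sets. Yu and LaValle (2012) use network flows to track hidden targets. Our upper bound represents an estimate as the support of a pure spinor (Chevalley 1954), the algebraic object behind matchgates (Valiant 2002). The idea of compressing an arbitrarily large network into a small linear representation is taken from Kratsch and Wahlström (2014). Our lower bound follows the idea of Feder (2001) that constraints which are not delta-matroids can simulate fan-out. An added difficulty here is that unobservable events may occur at any time and arbitrarily often.

**Main contributions.** For two-state subsystems whose shared unobservable events are deterministic, we obtain:

1. a class of shared unobservable events for which observers are singly exponential, and verification and synthesis need only polynomial space, for every interconnection structure;
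2. a lower bound showing that no tuple of local estimates suffices for this class;
3. a proof that adding any other event type to the class gives doubly exponential observers and EXPSPACE-complete opacity;
4. an exact count of the estimates in a corridor model.

For every added type that does not exchange the two states of a subsystem, the hard systems in item 3 have no future nondeterministic choices. That restriction therefore does not improve the worst case, whatever abstraction or composition order is used.

Section 2 gives preliminaries and Section 3 states the main theorem. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats buildings, Section 7 treats enforcement, and Section 8 concludes.

## 2 Preliminaries

A modular system $G=G_1\parallel\cdots\parallel G_n$ consists of finite transition systems, each with an alphabet and a nonempty set of initial states. An event is executed jointly by all subsystems that have it in their alphabets. It is *local* if there is one such subsystem, and *shared* otherwise.

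**Observers.** Each event is observable or unobservable. The *observation* of a run is its string of observable events. The *estimate* $Y(s)$ is the set of last states of all runs with observation $s$. The states of the observer $\mathcal O(G)$ are the nonempty estimates.

**Opacity and anonymity.** Each subsystem has a set of secret states. As in Noori-Hosseini et al. (2018), a global state is secret if at least one component is secret. For *current-state opacity* (CSO), an estimate is *non-safe* if all its states are secret. For *current-state anonymity* (CSA), it is non-safe if it is a singleton. Either property holds if the observer has no non-safe state.

**Monitors.** A *monitor* is a deterministic transition system that can execute every observation $s$ of $G$, and whose state after $s$ determines whether $Y(s)$ is safe for CSO. The observer is a monitor, so lower bounds for monitors apply to it.

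**Future nondeterministic choices.** A subsystem has a future nondeterministic choice (FNC) if two paths from the same state, labeled $s_ua$ and $s_va$, end in different states. Here $s_u,s_v$ are unobservable strings that do not contain the event $a$. There is no FNC if all transitions with the same event have the same target.

## 3 Problem statement

### 3.1 Types of shared unobservable events

A *cell* is a subsystem with two states, 0 and 1. A *cell system* is a composition of cells in which each shared unobservable event labels at most one transition from each local state. Initial states, observable events and local unobservable events are unrestricted.

We delete any event that has no transition in one of its cells. We also remove an event from the alphabet of any cell on which it acts as the identity. A shared unobservable event then acts on each of its cells in one of four ways.

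| Action | Transitions |
|---|---|
| test $\mathsf T$ | a single self-loop |
| move $\mathsf M$ | a single transition, $0\to1$ or $1\to0$ |
| reset $\mathsf R$ | both states lead to the same state |
| flip $\mathsf F$ | $0\to1$ and $1\to0$ |

**Definition 1 (Tame and wild types).** The *type* of a shared unobservable event is the multiset of its two or more actions. The types $\mathsf{MM}$, $\mathsf{MF}$, $\mathsf{FF}$, and those consisting only of tests, are *tame*. All others are *wild*. A type is *restless* if it contains $\mathsf F$ but neither $\mathsf T$ nor $\mathsf M$.

**Example 1.** The hand-over $10\to01$ of a token has type $\mathsf{MM}$. It produces the estimate $\{10,01\}$, which is not a product, so (1) fails. Raising one cell while another is in state 1 has the wild type $\mathsf{MT}$. Assembling two tokens into one, $110\to001$, has the wild type $\mathsf{MMM}$.

### 3.2 The dichotomy

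For a set $\mathcal T$ of types, a *$\mathcal T$-system* is a cell system whose shared unobservable events have types in $\mathcal T$.

**Theorem 1 (Dichotomy).** Let $\mathcal T$ be a finite set of types containing $\mathsf{MM}$.

(a) Suppose all types in $\mathcal T$ are tame. Every $\mathcal T$-system with $n$ cells has an observer with $2^{O(n^3)}$ states, and some require monitors with $2^{\Omega(n^2\log n)}$ states. CSO and CSA of $\mathcal T$-systems are PSPACE-complete.

(b) Suppose $\mathcal T$ contains a wild type $t$. Some $\mathcal T$-systems with $n$ cells require monitors with $2^{2^{\Omega(n)}}$ states, and CSO is EXPSPACE-complete. Both lower bounds hold for deterministic cells, with one event of type $t$ and all other unobservable events of type $\mathsf{MM}$. If $t$ contains no flip, these cells have no FNC.

(c) In case (b), CSA is EXPSPACE-complete if some wild type in $\mathcal T$ is not restless. Otherwise it is PSPACE-complete.

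## 4 Observers for systems with tame events

### 4.1 Linear representation of estimates

Let $N=n+1$, and let $\mathbb F$ be the field with $2^{N+1}$ elements. Let $V$ be the $\mathbb F$-vector space with basis $|x\rangle$, where $x=(x_0,\dots,x_n)\in\{0,1\}^N$. Coordinate 0 is auxiliary.

The operator $U_i$ changes $x_i$ from 0 to 1, and sends $|x\rangle$ to zero if $x_i=1$. The operator $D_i$ is defined with 0 and 1 interchanged. Let $L$ be the $2N$-dimensional span of these operators.

Operators on different coordinates commute, $U_i^2=D_i^2=0$, and $U_iD_i+D_iU_i=1$. Since $\mathbb F$ has characteristic 2, any $\gamma=\sum(a_iU_i+b_iD_i)$ and $\delta=\sum(a_i'U_i+b_i'D_i)$ satisfy
$$\gamma\delta+\delta\gamma=\langle\gamma,\delta\rangle:=\sum(a_ib_i'+b_ia_i'),\qquad \gamma^2=q(\gamma):=\sum a_ib_i.\tag{2}$$
The bilinear form $\langle\cdot,\cdot\rangle$ is nondegenerate.

For nonzero $\psi\in V$, let $A(\psi)=\{\gamma\in L:\gamma\psi=0\}$. By (2), both $\langle\cdot,\cdot\rangle$ and $q$ vanish on $A(\psi)$, so $\dim A(\psi)\le N$. We call $\psi$ *pure* if equality holds. In that case $A(\psi)=A(\psi)^\perp$. The vector $|0\rangle$ is pure, since every $D_i$ annihilates it.

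The next two lemmas are classical properties of pure spinors. Proofs are included for completeness.

**Lemma 1 (Operations on pure vectors).** Let $\psi$ be pure.

(i) If $\gamma\in L$ and $\gamma\psi\ne0$, then $\gamma\psi$ is pure.

(ii) If $\alpha,\beta\in L$ and $s\in\mathbb F$ satisfy $\langle\alpha,\beta\rangle=0$ and $s^2q(\alpha)q(\beta)\ne1$, then $(1+s\alpha\beta)\psi$ is pure.

*Proof:* (i) Since $\gamma\notin A(\psi)=A(\psi)^\perp$, some $\delta\in A(\psi)$ has $\langle\gamma,\delta\rangle=1$. The space $A(\psi)\cap\gamma^\perp$ has dimension $N-1$. Its elements commute with $\gamma$, so they annihilate $\gamma\psi$. Moreover $\delta\gamma\psi=\psi$, so $\gamma+q(\gamma)\delta$ also annihilates $\gamma\psi$. This element lies outside $A(\psi)$, which gives dimension $N$.

(ii) Put $g=1+s\alpha\beta$. Then $g^2$ is the nonzero scalar $c=1+s^2q(\alpha)q(\beta)$. For $\gamma\in L$, equation (2) gives
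$$g\gamma=\gamma g+\gamma',\qquad \gamma'=s\langle\beta,\gamma\rangle\alpha+s\langle\alpha,\gamma\rangle\beta.$$
Both $\alpha g=\alpha+sq(\alpha)\beta$ and $\beta g=\beta+sq(\beta)\alpha$ lie in $L$. Hence $g\gamma g=c\gamma+\gamma'g\in L$. The injective linear map $\gamma\mapsto g\gamma g$ therefore sends $A(\psi)$ into $A(g\psi)$. ∎

**Lemma 2 (Short descriptions).** Every pure vector is a nonzero multiple of $\gamma_1\cdots\gamma_k|0\rangle$ for some $k\le N$ and $\gamma_1,\dots,\gamma_k\in L$.

*Proof:* We first show that $A(\psi)$ determines a pure $\psi$ up to a scalar. Take a basis $\alpha_1,\dots,\alpha_N$ of $A(\psi)$. Choose $\delta_j\in L$ such that $\langle\alpha_i,\delta_j\rangle$ is 1 for $i=j$ and 0 otherwise. Put $V_j=\bigcap_{i\le j}\ker\alpha_i$, with $V_0=V$.

Both $\alpha_j$ and $\delta_j$ commute with $\alpha_i$ for $i<j$, so they preserve $V_{j-1}$. Every $v\in V_j$ equals $\alpha_j\delta_jv$. Thus the restriction of $\alpha_j$ to $V_{j-1}$ has kernel $V_j$, and its image contains $V_j$. This gives $\dim V_{j-1}\ge2\dim V_j$, and hence $\dim V_N\le1$.

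Now start with $\varphi=|0\rangle$. While $A(\varphi)\ne A(\psi)$, choose $\gamma\in A(\psi)\setminus A(\varphi)$. The vector $\gamma\varphi$ is pure by Lemma 1. By (2), it is annihilated by $\gamma$ and by $A(\psi)\cap A(\varphi)$. Replacing $\varphi$ by $\gamma\varphi$ therefore increases $\dim(A(\psi)\cap A(\varphi))$. After at most $N$ steps the annihilators coincide. ∎

For $\psi\in V$, let $S(\psi)\subseteq\{0,1\}^n$ be its support with coordinate 0 projected away. A set is *representable* if it equals $S(\psi)$ for a pure $\psi$.

**Lemma 3 (Representation of estimates).** In a cell system whose shared unobservable events are tame, every nonempty estimate is representable.

*Proof:* For $u,v\in V$, each coordinate rules out at most one nonzero $s$ from satisfying
$$\operatorname{supp}(u+sv)=\operatorname{supp}u\cup\operatorname{supp}v.\tag{3}$$
Since $|\mathbb F|>2^N+2$, equation (3) holds for some $s\notin\{0,1\}$. Let $Y=S(\psi)$ with $\psi$ pure. We show that two operations preserve representability.

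*Applying a relation $\rho\subseteq\{0,1\}^2$ to cell $i$, with nonempty result.* Write $xy$ for the transition $x\to y$. Suppose first that $\rho$ has both self-loops or neither. Then it is a union of some of $\{00,11\}$, $\{01\}$ and $\{10\}$. The images of $Y$ under these relations are
$$S((U_0+D_0)\psi),\qquad S(U_i\psi),\qquad S(D_i\psi).$$
By (3), the image under $\rho$ is $S(\gamma\psi)$ for some $\gamma\in L$, and Lemma 1(i) applies.

A relation with exactly one self-loop, say $00$, is a composition of two relations already covered:

| $\rho$ | first | then |
|---|---|---|
| $\{00\}$ | $\{01\}$ | $\{10\}$ |
| $\{00,01\}$ | $\{01\}$ | $\{00,11,10\}$ |
| $\{00,10\}$ | $\{00,11,01\}$ | $\{10\}$ |
| $\{00,01,10\}$ | $\{00,11,01\}$ | $\{01,10\}$ |

*Replacing $Y$ by $Y\cup u(Y)$, where $u$ has type $\mathsf{MM}$, $\mathsf{MF}$ or $\mathsf{FF}$.* Let $u$ act on cells $i\ne j$. Its set of successors is $u(Y)=S(\alpha\beta\psi)$, where $\alpha\in\{U_i,D_i,U_i+D_i\}$ and $\beta\in\{U_j,D_j,U_j+D_j\}$. Here $\langle\alpha,\beta\rangle=0$ and $q(\alpha),q(\beta)\in\{0,1\}$. By (3), $Y\cup u(Y)=S((1+s\alpha\beta)\psi)$ for some $s\notin\{0,1\}$. Since $s^2\ne1$, Lemma 1(ii) applies.

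The initial state set arises from $S(|0\rangle)$ by the first operation. An observable event applies the first operation once to each of its cells. The unobservable closure is reached by finitely many steps $Y\mapsto Y\cup u(Y)$. Such a step is the first operation if $u$ is local, changes nothing if $u$ consists of tests, and is the second operation otherwise. ∎

### 4.2 Verification in polynomial space

**Proposition 1 (Upper bounds).** A cell system with $n$ cells and only tame shared unobservable events has $2^{O(n^3)}$ estimates. CSO and CSA of such systems are in PSPACE.

*Proof:* By Lemmas 2 and 3, every nonempty estimate is $S(\gamma_1\cdots\gamma_k|0\rangle)$ with $k\le N$. This description has at most $2N^2$ field elements, that is, $O(n^3)$ bits.

A coordinate of the product is a sum over sequences of at most $N$ intermediate basis vectors. Membership in a described set is therefore decidable in polynomial space.

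A nondeterministic algorithm guesses an observation one event at a time. It also guesses descriptions of the initial estimate and of each successive estimate, keeping only the last two. It checks each guess by enumerating global states and solving reachability problems in $G$, which takes polynomial space. It accepts on finding a nonempty non-safe estimate. Savitch's theorem completes the proof. ∎

## 5 Lower bounds for systems with shared unobservable events

### 5.1 Registers and programs

We build a system in which each observable event certifies what happened unobservably before it. An observation can then be read as a program. The cells are *registers*, *flags* and, in the wild case, a *workspace*. All start in state 0.

**Ports.** A *port* is an $\mathsf{MM}$ event that raises its own flag from 0 to 1 and makes a prescribed move in one other cell. *Pairing* two ports adds an $\mathsf{MM}$ event that raises their two flags and does nothing else. Ports and pairing events are unobservable.

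No unobservable event lowers a flag, so each flag is raised at most once between two observable events. Suppose the flags of two paired ports are raised in such an interval, and no other flag paired with either is raised. Then both ports were used, or neither was.

Each register $a$ has a port $a^-$ that lowers it and a port $a^+$ that raises it. We pair $a^-$ with $b^+$ for all $a\ne b$.

**Instructions.** An *instruction* is an observable event that *opens* a specified set of flags. It acts by $1\to0$ on these flags, tests that all other flags are 0, and resets the workspace to 0.

- $\mathrm{set}(a,c)$ opens no flag and resets register $a$ to $c$.
- $\mathrm{test}(a)$ opens no flag and tests that $a=1$.
- $\mathrm{pass}(a,b)$ opens the flags of $a^-$ and $b^+$.

An instruction, together with the unobservable string before it, thus transforms register contents into a set of *outcomes*. The outcomes of set and test are as their names suggest. The instruction $\mathrm{pass}(a,b)$ can leave the contents unchanged, and it can change $(a,b)$ from $(1,0)$ to $(0,1)$. It has no other outcome.

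A *program* $P$ is a string of instructions. Let $\mathrm{Out}(P)$ be its set of outcomes from the zero contents. Then $P$ is an observation exactly when $\mathrm{Out}(P)\neq\varnothing$.

**Stopping.** One register $\sigma$ is distinguished, and its state 0 is the only secret local state. The observable event $\mathrm{stop}$ moves every flag from 0 to 1. It resets all other registers to 0 and the workspace to a fixed state. No port, pairing event or observable event can follow it. Two facts result.

- **(S1)** The estimate after any observation without stop is safe for both CSO and CSA. It contains a state with all flags 0. From there a pairing event is enabled, and $\sigma$ either is 1 or can be raised.
- **(S2)** If $\mathrm{Out}(P)\ne\varnothing$, then $P\,\mathrm{stop}$ is an observation. The values of $\sigma$ in its estimate are those that occur in $\mathrm{Out}(P)$.

### 5.2 Lower bounds for hand-over events

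**Proposition 2 (Tame lower bounds).** Some $\{\mathsf{MM}\}$-systems with $n$ cells require monitors with $2^{\Omega(n^2\log n)}$ states. CSO and CSA of $\{\mathsf{MM}\}$-systems are PSPACE-hard.

*Proof:* Use registers $a_1,\dots,a_m,b_1,\dots,b_m,h,\sigma$ and no workspace, so that $n=6m+6$. Other values of $n$ are obtained by adding idle cells. A *rectangle* is a set $\{i,i'\}\times\{j,j'\}\subseteq\{1,\dots,m\}^2$ with four elements. A *packing* is a set of disjoint rectangles.

The program of a packing $\mathcal P$ first sets every $a_i$ to 1. For each rectangle it then executes
$$\mathrm{pass}(a_i,h)\ \mathrm{pass}(a_{i'},h)\ \mathrm{pass}(h,b_j)\ \mathrm{pass}(h,b_{j'})\ \mathrm{set}(h,0).$$
This block can do nothing, lose one token, or carry one token along any pair in the rectangle. It cannot carry two.

For a rectangle $Q=\{i,i'\}\times\{j,j'\}\subseteq\bigcup\mathcal P$, append $\mathrm{test}(a_l)$ for all $l\notin\{i,i'\}$, followed by
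$$\mathrm{test}(b_j)\ \mathrm{pass}(b_{j'},\sigma)\ \mathrm{stop}.$$
The result is an observation, since the token of $a_i$ can be carried to $b_j$. By (S2), it is safe exactly when the tokens of $a_i,a_{i'}$ can fill both $b_j$ and $b_{j'}$.

If $Q\in\mathcal P$, this is impossible, because both tokens need the same block. If $Q\notin\mathcal P$, then $(i,j)$ and $(i',j')$ lie in different rectangles of $\mathcal P$, so it is possible. Hence different packings with the same union lead to different monitor states.

There are $m^2(m-1)^2/4$ rectangles, and each meets at most $4(m-1)^2$ of them. Choose $k=\lfloor m^2/32\rfloor$ disjoint rectangles one at a time. Each choice has at least $m^2(m-1)^2/8$ options. Dividing by $k!\le(m^2/32)^k$ leaves at least $(4(m-1)^2)^k$ packings. There are at most $2^{m^2}$ unions, so $2^{\Omega(m^2\log m)}$ packings share a union.

For hardness, it is PSPACE-hard to decide whether a given transition of a 1-safe Petri net can fire (Cheng et al. 1995). Regard the places as cells and the transitions as observable events. Add two cells, initially 0, with an unobservable event that raises both. Let the given transition reset both to 1, and make state 1 of the first new cell secret. Before that transition fires, each estimate has two states, one of them non-secret. Afterwards each estimate is a secret singleton. ∎

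The local estimates of $n$ cells have at most $3^n$ joint values. They therefore cannot determine the verdict, however they are updated.

### 5.3 Lower bounds for one wild event

Let the workspace consist of the cells of one event $u$ of wild type $t$.

**Lemma 4 (Fan-out).** One can name the workspace states, and choose three ports $\pi_0,\pi_1,\pi_2$ on the workspace and a set $W$ of workspace cells, with the following properties. Consider runs of $u$ and these ports that start with all cells at 0 and end with the cells of $W$ at 0.

(i) Some such run uses all three ports.

(ii) Such a run that does not use $\pi_0$ uses no port.

*Proof:* Suppose first that $t$ contains $\mathsf T$ or $\mathsf R$. There are distinct cells $w_1,w_2$ such that $u$ tests or resets $w_1$ and can change $w_2$. Indeed, take a tested cell for $w_1$ if there is one, and recall that $t$ does not consist only of tests.

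Name the states so that every $u$-transition of $w_1$ ends in 1, and so that $u$ can move $w_2$ from 0 to 1. Name the states of the remaining cells so that $u$ is enabled at 0. Let $\pi_0$ lower $w_1$, let $\pi_1$ raise $w_1$, and let $\pi_2$ lower $w_2$. Put $W=\{w_1\}$.

The run $\pi_1u\pi_0\pi_2$ proves (i). Only $\pi_0$ lowers $w_1$, so a run as in (ii) keeps $w_1=0$ throughout. It contains neither $\pi_1$ nor $u$. Hence $w_2$ stays 0, and $\pi_2$ cannot occur.

Otherwise $t$ consists of at least three moves and flips. Name the states so that $u$ can raise every cell. Let $W$ consist of three cells, each lowered by one of the ports. The run $u\pi_0\pi_1\pi_2$ proves (i). Each cell of $W$ changes state an even number of times, and its port is used at most once. So each port is used exactly when $u$ occurs an odd number of times. This proves (ii). ∎

Fix registers $p,p_1,p_2$. Add three further ports, which lower $p$, raise $p_1$ and raise $p_2$. Pair them with $\pi_0,\pi_1,\pi_2$ respectively, and with nothing else. The instruction $\mathrm{split}$ opens these six flags. On $W$ it tests for 0 instead of resetting.

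Consider split applied to contents with $p_1=p_2=0$. It changes no register outside $\{p,p_1,p_2\}$, and it can leave the contents unchanged by using the three pairing events. If $p=0$, this is the only outcome, by Lemma 4(ii). If $p=1$, then $(p,p_1,p_2)=(0,1,1)$ is an outcome, by Lemma 4(i).

Split may have further outcomes. They are harmless, because they only lose tokens. To make this precise, order register contents coordinatewise.

**Definition 2 (Implementation).** A program *implements* a relation $\rho$ on register contents if:

1. whenever $(x,x')\in\rho$, $x'$ is an outcome from $x$;
2. whenever $y\le x$ and $y'$ is an outcome from $y$, some $x'\ge y'$ has $(x,x')\in\rho$.

A concatenation of programs implements the composition of their relations. Suppose $P$ implements $\rho$, and let $E$ be the image of the zero contents under $\rho$. Then $E\subseteq\mathrm{Out}(P)$, and every element of $\mathrm{Out}(P)$ lies below an element of $E$. By (S2), if $E\ne\varnothing$, then
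$$Y(P\,\mathrm{stop})\text{ is safe for CSO}\iff\text{some element of }E\text{ has }\sigma=1.\tag{4}$$

The instructions set and test implement their own outcome relations. The outcomes described above also give the following.

| Name | Program | Implements |
|---|---|---|
| $\mathrm{merge}(a,b)$ | $\mathrm{pass}(a,b)\ \mathrm{set}(a,0)$ | $(a,b):=(0,a\vee b)$ |
| $\mathrm{guess}(a,b)$ | $\mathrm{set}(a,1)\ \mathrm{set}(b,0)\ \mathrm{pass}(a,b)$ | $(a,b):=(1,0)$ or $(0,1)$ |
| $\mathrm{dup}$ | $\mathrm{set}(p_1,0)\ \mathrm{set}(p_2,0)\ \mathrm{split}\ \mathrm{set}(p,0)$ | $(p,p_1,p_2):=(0,p,p)$ |

Give each Boolean variable $v$ two registers $[v]$ and $[\neg v]$. An assignment is encoded by the truth values of the literals, with the scratch registers $p,p_1,p_2,d$ at 0. To *guess* $v$, execute $\mathrm{guess}([v],[\neg v])$. To *check* a clause, execute
$$\mathrm{merge}([\ell],p)\ \ \mathrm{dup}\ \ \mathrm{merge}(p_1,[\ell])\ \ \mathrm{merge}(p_2,d)$$
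for each of its literals $\ell$, followed by $\mathrm{test}(d)\ \mathrm{set}(d,0)$. The implemented relation keeps an encoded assignment if it satisfies the clause, and discards it otherwise.

**Proposition 3 (Doubly exponential monitors).** For every wild type $t$, there is a system with $6m+O(1)$ cells, one event of type $t$, and all other unobservable events of type $\mathsf{MM}$, whose monitors have at least $2^{2^m}-1$ states.

*Proof:* Use variables $v_1,\dots,v_m,z$, with $\sigma=[z]$. For each nonempty $B\subseteq\{0,1\}^m$, let $P_B$ guess all $v_i$. For each point outside $B$, it then checks the clause excluding that point.

For $x\in\{0,1\}^m$, let $Q_x$ guess $z$ and check the $m$ clauses $\neg z\vee(v_i=x_i)$. Then $P_BQ_x\,\mathrm{stop}$ is an observation, since $z=0$ is always possible. By (4), it is safe exactly when $x\in B$. So different programs $P_B$ lead to different monitor states. ∎

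**Proposition 4 (Exponential space).** For every wild type $t$, CSO is EXPSPACE-hard for cell systems with one event of type $t$ and all other unobservable events of type $\mathsf{MM}$. If $t$ is not restless, the same holds for CSA.

*Proof:* We reduce from universality of a nondeterministic automaton with state set $\{0,1\}^m$. Its initial states are given by $\exists z\,\varphi_0(v,z)$, and its $a$-transitions by $\exists z\,\varphi_a(v,v',z)$. The formulas are in conjunctive normal form.

This problem is EXPSPACE-hard by the standard argument of Meyer and Stockmeyer (1972). The automaton accepts the strings that are not accepting computations of an exponential-space machine, by guessing an error and checking it with a binary counter. Its transitions have polynomial-size circuits, whose gate values form $z$. By adding a state bit and a rejecting initial state with self-loops, we may assume two things: a state accepts exactly when $v_1=1$, and every word has a run ending in a rejecting state.

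Put $\sigma=[v_1]$. The program $P_0$ guesses $v,z$, checks $\varphi_0$, and clears the registers of $z$. The program $P_a$ guesses $v',z$ and checks $\varphi_a$. It then clears the registers of $v,z$ and merges those of $v'$ into those of $v$. For $P_0P_{a_1}\cdots P_{a_k}$, the set $E$ encodes exactly the states reached by $a_1\cdots a_k$.

Form a control graph with a path spelling $P_0$ into a home location, a cycle there spelling each $P_a$, and a stop edge from home to a final location. Add one cell per location, with a token in the initial location. Replace the observable events by one event per edge. This event acts as the edge's label and also moves the token. The construction takes polynomial time.

By (S1), only observations $P_0P_{a_1}\cdots P_{a_k}\,\mathrm{stop}$ can be non-safe. By (4), such an observation is safe for CSO exactly when $a_1\cdots a_k$ is accepted. So CSO is equivalent to universality.

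If $t$ is not restless, there is a workspace state that $u$ cannot change. Either a test or move can be disabled, or all actions are resets and we take their targets. Let stop reset the workspace to this state. The final estimate then varies only in $\sigma$, and the rejecting run supplies $\sigma=0$. It is a singleton exactly when the word is rejected. ∎

*Proof of Theorem 1:* Part (a) follows from Propositions 1 and 2. Both properties are always in EXPSPACE, since an estimate can be stored explicitly while an observation is guessed. Propositions 3 and 4 then give (b) and the first claim of (c). The constructed cells are deterministic. Apart from flips in $t$, every action is a test, move or reset, and so has a single target. This excludes FNCs.

Finally, suppose every wild type in $\mathcal T$ is restless. A restless event is enabled in every state and always changes the state. A system containing one has no singleton estimate, so it is anonymous. All other $\mathcal T$-systems have only tame events, and Propositions 1 and 2 apply. ∎

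The upper bound also needs the restriction to two states.

**Corollary 1 (One three-state subsystem).** Consider deterministic FNC-free systems of cells and one three-state subsystem. Let every unobservable event be shared by two subsystems and label a single, state-changing transition in each. Such systems can require doubly exponential monitors, and their CSO and CSA are EXPSPACE-complete.

*Proof:* Use the cycle $0\to1\to2\to0$ as the workspace and as $W$, with its three transitions as the ports. Both properties of Lemma 4 hold, and no event $u$ is needed. The proofs of Propositions 3 and 4 apply unchanged. ∎

## 6 Observers of a building with indistinguishable occupants

Consider rooms of total capacity $n$, with known initial occupancy, connected by one-way doors. Passing a door is an event, which is observable if the door has a sensor. Model a room of capacity $c$ by $c$ cells, with unobservable hand-overs between any two, and attach its doors to the first cell. Counting occupied cells recovers the runs and estimates of the building. By Proposition 1, its observer has $2^{O(n^3)}$ states for every floor plan.

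**A corridor with lockable doors.** Take $n\ge1$ rooms of capacity one in a row. Room $i$ has observable events $\mathrm{enter}_i$ ($0\to1$), $\mathrm{leave}_i$ ($1\to0$) and $\mathrm{empty}_i$ (a test for 0). Door $i$ is opened and closed observably. While it is open, an occupant may move unobservably from room $i$ to room $i+1$, if that room is empty. Initially all rooms are empty and all doors are closed.

We identify a state with its set of occupied rooms. A *positroid* is the family of column sets of the nonzero maximal minors of a real $k\times n$ matrix of rank $k$ whose maximal minors are all nonnegative, where $0\le k\le n$. We use three known facts.

- **(P1)** Positroids on $\{1,\dots,n\}$ are in bijection with permutations whose fixed points have one of two colors (Postnikov 2006). There are $\sum_{k=0}^n n!/k!$ of these.
- **(P2)** Positroids are closed under deletion and contraction. They are also closed under inserting, at any position, an element that lies in all sets or in none (Ardila et al. 2016, Props. 3.4 and 3.5).
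- **(P3)** Every positroid arises from a one-set family by a sequence of *bridges* (Arkani-Hamed et al. 2012, Sect. 3.2; see also Karpman 2014). A bridge $(a,b)$, with $a<b$, requires each element strictly between $a$ and $b$ to lie in all sets or in none. It adds $(J\setminus\{a\})\cup\{b\}$ for each member $J$ that contains $a$ but not $b$.

**Proposition 5 (Corridor estimates).** The estimates of the corridor with all doors closed are exactly the positroids on $\{1,\dots,n\}$. Their number is $\sum_{k=0}^n n!/k!=\lfloor e\,n!\rfloor$.

*Proof:* The initial estimate is a positroid. An observable room event is a deletion or contraction followed by an insertion, so (P2) applies. An optional move through door $i$ corresponds to adding column $i$ to column $i+1$. For $J$ containing $i+1$ but not $i$, this adds the minor of $(J\setminus\{i+1\})\cup\{i\}$ to the minor of $J$. No other minor changes, and there is no cancellation. Hence every estimate is a positroid.

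Conversely, enter events produce any one-set family. To realize a bridge $(a,b)$, let the known occupants between $a$ and $b$ leave. Open and close the doors $a,\dots,b-1$ in turn. Observe that all rooms in between are empty, and let their former occupants enter again. The net effect is an optional move from $a$ to $b$. Now apply (P3) and (P1). ∎

For $n=1,\dots,5$ the numbers are 2, 5, 16, 65 and 326.

## 7 Opacity and anonymity enforcement

Assume that unobservable events are uncontrollable. The observer based supervisor of Noori-Hosseini et al. (2018, Sect. 8) removes from $\mathcal O(G)$ every state from which uncontrollable events lead to a non-safe state. It is *nonempty* if the initial state remains. Their assumption of local unobservable events can be relaxed to tame ones without leaving polynomial space.

**Corollary 2 (Observer based supervisor).** In case (a) of Theorem 1, this supervisor has $2^{O(n^3)}$ states, and deciding whether it is nonempty is PSPACE-complete, for both CSO and CSA. In case (b), the problem for CSO is EXPSPACE-complete.

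*Proof:* The supervisor is a subautomaton of the observer. To decide whether a state is removed, run the verification algorithm from that state using only uncontrollable events. If all events are uncontrollable, the supervisor is nonempty exactly when the property holds. This gives hardness. ∎

## 8 Conclusions

For two-state subsystems, tame shared unobservable events destroy the product structure of the observer, but every estimate still has a description of $O(n^3)$ bits. Once hand-overs are available, one wild event or one three-state subsystem restores the full doubly exponential worst case. Excluding future nondeterministic choices does not prevent this.

Three questions remain. The exponent in the tame case lies between $n^2\log n$ and $n^3$. Sets of types without $\mathsf{MM}$ are not classified. The lower bounds use observable events shared by many cells, and it is not shown that they persist when all observable events are local.
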